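# The Limits of Adaptive Sampling for Model Checking with High-Dimensional Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many labels can be saved by selecting observations for a lack-of-fit test. There are $N$ standard Gaussian covariate vectors in $\mathbb R^p$, with $2\le\log N\le p$. The departure from the null is $\delta g(\theta^\top X)$, where $\theta$ is unknown and $g$ is bounded and smooth, with first nonzero Hermite coefficient of degree $k$. For binary responses, every test needs a number of labels of order at least
$$\delta^{-2}\min\{p,\ (p/\log N)^{k/2}\},$$
whatever its running time. This holds for all adaptive streaming rules, and for rules with unrestricted access to the pool when $\delta\le p^{-3}$. A rule with at most two stages attains the order if $N$ is at least the square of the label budget. For the same rules, we also obtain a sharp comparison when the null is simple, $g$ is known, $k\ge3$ and $\log N=o(p^{1-2/k})$. If adaptive sampling has nontrivial power with $n\le N$ labels as $p\to\infty$, then uniform sampling is consistent with $(1+\eta)n$ labels, for every fixed $\eta>0$. The exponent $1-2/k$ cannot be increased.

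**Keywords and phrases:** Adaptive design; Information exponent; Lack-of-fit tests; Minimax lower bound; Optimal sampling; Single-index alternative.

## 1. Introduction

When responses are expensive and covariates are plentiful, a regression model has to be checked on a selected subsample. Han, Ma, Ren and Wang (2023) proposed *Structure-Adaptive-Sampling* (SAS) for this purpose. A pilot study estimates a direction along which the residuals have nonzero mean, and the remaining labels are concentrated where that mean is large. Their theory concerns a kernel statistic of the type in Zheng (1996). It holds the dimension fixed and takes the direction to be given, or estimated at the parametric rate from the pilot.

Suppose $Y$ is the response and $X\in\mathbb R^p$ is the covariate. We study their structured alternative in the form
$$
\mathbb H_0:\ Y=G(X)+\varepsilon,\qquad
\mathbb H_1:\ Y=G(X)+\delta g(\theta^\top X)+\varepsilon\ \text{ for some }|\theta|=1. \tag{1.1}
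$$
The index is introduced because $p$ may be large. In that case, however, learning $\theta$ uses the same budget as testing. We ask how much any sampling rule, combined with any test, can gain once this cost is counted.

For independent Gaussian observations, much is known about single-index models. Dudeja and Hsu (2018) and Ben Arous et al. (2021) identified the role of the first nonzero Hermite degree of $g$, called the information exponent. Barbier et al. (2019) found sharp information-theoretic thresholds. Damian et al. (2024) showed that $O(p)$ observations suffice to estimate $\theta$, whereas statistical query and low-degree methods need about $p^{k/2}$, with $k$ a related generative exponent. Joshi et al. (2025) explained how the best algorithms use the norm of $X$. These results do not allow selection.

Among works that do, Balcan et al. (2012) introduced active testing. For Gaussian halfspaces they obtained bounds of orders $p^{1/3}$ and $p^{1/2}$, up to logarithms. Diakonikolas et al. (2024) proved a lower bound proportional to $p/\log N$ for actively learning biased halfspaces, using the near orthogonality of every set of about $p/\log N$ pool points. Gajjar et al. (2024) and Li and Tai (2025) studied active fitting of single-index models for arbitrary designs. We know of no earlier work that determines the label complexity of (1.1).

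We prove two lower bounds under the assumptions of Section 2.1, with no restriction on computation. Theorem 1 gives the order $\delta^{-2}\min\{p,(p/\log N)^{k/2}\}$. For $k\ge3$ this can exceed the range $p/\log N$ covered by near orthogonality. Theorem 2 concerns binary responses with a simple null and known $g$. It shows that for $k\ge3$ and $\log N=o(p^{1-2/k})$, adaptive sampling cannot save even a fixed percentage of the labels. Both theorems cover streaming rules, and cover unrestricted pool rules when $\delta\le p^{-3}$. Theorem 3 attains the lower bound when $N\ge n^2$.

Section 2 states the results, Section 3 draws their practical consequences, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Sampling rules and assumptions

Write $\gamma=\mathcal N(0,I_p)$, and let $Z\sim\mathcal N(0,1)$. A sampling rule selects $X_1,\dots,X_n$ in turn, using unlabelled covariates, earlier responses and independent randomization. Given everything seen so far, $Y_i$ follows the law of $Y$ given $X=X_i$. We distinguish two kinds of rules.

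A *pool rule* sees $N$ covariate vectors at the outset and labels any $n$ distinct ones, in any adaptive order. Each record carries one response, so drawing it again gives nothing new. SAS is therefore covered.

A *streaming rule* is one for which the law of $X_i$, given the earlier labelled pairs, has density at most $N$ with respect to $\gamma$. By a union bound, this covers every rule that passes once through $N$ records and decides on arrival whether to label each. It also covers rules that choose each point from $N$ fresh candidates.

*Uniform sampling* means that the $X_i$ are independent draws from $\gamma$. The *risk* of a rule and a test is the largest type I error plus the largest type II error. A risk of one is achieved without data.

**Assumption 1.** *(Covariates) The unlabelled covariates are independent with law $\gamma$, and $2\le\log N\le p$.*

**Assumption 2.** *(Departure) For an integer $k\ge1$ and a constant $A\ge1$, the function $g$ is $2k$ times continuously differentiable, and*
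$$
\max_{0\le j\le2k}\|g^{(j)}\|_\infty\le A,\qquad \mathbb Eg^{(j)}(Z)=0\ \ (0\le j<k),\qquad |\mathbb Eg^{(k)}(Z)|\ge1/A .
$$
*Moreover, $0<\delta\le1/(2A)$.*

**Assumption 3.** *(Model) $G(x)=\beta_0+\beta^\top x$ with $\beta_0^2+|\beta|^2\le1$, and $\beta=0$ if $k=1$. The errors satisfy $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le1$.*

**Assumption 4.** *(Sampling) Either the rule is a streaming rule, or it is a pool rule and $\delta\le p^{-3}$.*

**Remark 1.** Since $\mathbb Eg^{(j)}(Z)=\mathbb E\{g(Z)\mathrm{He}_j(Z)\}$ for the Hermite polynomial $\mathrm{He}_j$, the integer $k$ is the information exponent. A departure orthogonal to a linear model has $k\ge2$, and one orthogonal to a quadratic model has $k\ge3$. Every $k$ occurs, for example with $g(z)=e^{z^2/2}(d/dz)^ke^{-z^2}$. The second case of Assumption 4 is a local-alternative regime. □

We prove the lower bounds in two special cases of Assumption 3, in which only $\theta$ is unknown. In the *binary experiment*, $G=0$ and $Y\in\{-1,1\}$. In the *normal experiment*, $G=0$, $\varepsilon\sim\mathcal N(0,1)$ independently of $X$, and $\delta\le p^{-3}$.

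### 2.2 The number of labels required

Define
$$
n^*=\delta^{-2}\min\Big\{p,\ \Big(\frac p{\log N}\Big)^{k/2}\Big\}.
$$

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold. For every $\alpha\in(0,1)$ there is $c=c(k,A,\alpha)>0$ such that, in both the binary and the normal experiment, every rule and test using $n\le cn^*$ labels has risk at least $1-\alpha$.*

The bound extends to any larger testing problem that contains one of these experiments, including problems with semiparametric null hypotheses.

The difficulty is that the responses may carry of order $n\delta^2$ nats of information about $\theta$, which can be of order $p$. We must show that this information cannot be used to steer the design. The proof bounds the effect of every admissible design through a single norm of the current posterior distribution. That bound in turn keeps the norm small at the next step.

### 2.3 Efficiency of uniform sampling

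When $n^*=p/\delta^2$, Theorem 1 leaves room for a gain by a constant factor. Such a gain is what an optimized sampling density offers for dense alternatives in fixed dimension. The next result excludes it.

**Theorem 2.** *Consider the binary experiment with fixed $g$, $A$ and $k\ge3$. Let $p\to\infty$, and let $\delta$, $N$ and $n\le N$ depend on $p$. Suppose Assumptions 1, 2 and 4 hold and*
$$
\log N=o(p^{1-2/k}).
$$
*If some rules and tests using $n$ labels have risk bounded away from one, then for every fixed $\eta>0$ there are tests based on $\lceil(1+\eta)n\rceil$ uniformly sampled labels whose risk tends to zero.*

Thus adaptive sampling has no nontrivial power until uniform sampling is about to become consistent. This remains true if the design is updated after every response.

### 2.4 A matching testing procedure

Put $L=\log N$, $r=(L/p)^{1/2}$ and $m=\lfloor k/2\rfloor$. Selection from $N$ records can change the variance of every coordinate by an amount of order $r$. By the heat equation, each difference taken in the variance lowers the information exponent by two. This is a design counterpart of the partial-trace and radial estimators of Damian et al. (2024) and Joshi et al. (2025).

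**Algorithm 1** Model checking by variance contrasts

**Step 1 (Initialization).** Fix positive constants $a,a',z$. Set $n_0=\lfloor n/(3m+3)\rfloor$. For $0\le j\le m$, set $v_j=1+jar$ and $\omega_j=(-1)^{m-j}\binom mj$.

**Step 2 (Sampling).** To draw from a normal law with density $f$ relative to $\gamma$, scan new records and accept each with probability $\min\{1,fN^{-1/4}\}$. Stop at the first acceptance, or take the $\lfloor\sqrt N\rfloor$th record if there is none by then.

**Step 3 (Pilot study, for odd $k$).** Let $U_j$ be the average of $YX/v_j$ over $n_0$ draws from $\mathcal N(0,v_jI_p)$. Set $\hat s=a'\delta^{-1}r^{1/2-m}\sum_j\omega_jU_j$. Replace $\hat s$ by zero if $|\hat s|^2>a^2L$.

**Step 4 (Test).** Let $D(s)=\sum_j\omega_j\bar Y_j$, where $\bar Y_j$ averages the responses of $n_0$ new draws from $\mathcal N(s,v_jI_p)$. Use the statistic $D(0)$ for even $k$ and $D(\hat s)-D(0)$ for odd $k$. Reject if its absolute value exceeds $z/\sqrt{n_0}$.

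**Theorem 3.** *For every $\alpha\in(0,1)$ there are constants $C,a,a',z$, depending only on $(k,A,\alpha)$, for which the following hold uniformly over all models satisfying Assumptions 2 and 3.*

*(i) If $n\ge Cp/\delta^2$, a test based on uniform sampling has risk at most $\alpha$.*

*(ii) If Assumption 1 holds and $C\delta^{-2}(p/\log N)^{k/2}\le n\le\sqrt N$, Algorithm 1 has risk at most $\alpha$.*

*Neither test uses $G$, $g$ or the error distribution.*

Part (i) is a standard scan bound, included for completeness. Algorithm 1 makes one pass through at most $N$ records, so it is both a streaming rule and a pool rule. Hence $n^*$ is the minimax order under Assumptions 1–4 whenever $N\ge\lceil Cn^*\rceil^2$.

**Corollary 1.** *Consider the binary experiment under Assumptions 1 and 2, with fixed $A$ and $k\ge3$. Suppose $p\to\infty$, $1/\delta$ is bounded by a power of $p$, and $\log N/p^{1-2/k}\to\infty$. Then a one-pass rule has risk tending to zero with $o(p/\delta^2)$ labels. Every test based on $o(p/\delta^2)$ uniformly sampled labels has risk tending to one.*

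The condition on the pool size in Theorem 2 is therefore of the right order.

## 3. Practical guidelines

Within this model, the benefit of selection depends on $k$ as follows.

| $k$ | $\delta^2n^*$ | Design attaining this order |
|---|---|---|
| 1 | $(p/\log N)^{1/2}$ | pilot study, then a shift along the estimated direction |
| 2 | $p/\log N$ | two values of the variance, no pilot |
| 3 | $\min\{p,(p/\log N)^{3/2}\}$ | uniform for $\log N\le p^{1/3}$, then variance contrasts with a pilot |
| 4 | $\min\{p,(p/\log N)^{2}\}$ | uniform for $\log N\le p^{1/2}$, then variance contrasts without a pilot |

For $k=1$, the two-stage plan underlying SAS, in which a direction is estimated and then used for sampling, attains the optimal order. For even $k$, no direction need be estimated, because Algorithm 1 selects on $|X|$ alone. For $k\ge3$, a pool of polynomial size in $p$ lies well inside the range of Theorem 2. The uniform-sampling tests in that range search or integrate over all directions, and we do not claim that they are fast.

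## 4. Concluding remarks

For Gaussian covariates and an unknown index, the possible gain from sampling is governed by $\log N$ and the information exponent. Three questions remain open. We have not treated pool rules with $\delta>p^{-3}$. Theorem 2 is proved only for the binary experiment. Finally, when $\log N$ is of order $p^{1-2/k}$, we know the order of the label complexity but not its constant.

## A. Appendix: Proofs

Let $\sigma$ be the uniform probability measure on the unit sphere. For unit vectors $\theta,\vartheta$, put
$$
R=\theta^\top\vartheta,\qquad K_x(\theta,\vartheta)=g(\theta^\top x)g(\vartheta^\top x),\qquad K_\nu=\int K_x\,d\nu(x),\qquad T=n\delta^2 .
$$
We write $|S|$ for the Euclidean norm of a tensor. In the lemmas, $C$ depends only on $k$ and $A$. Besides textbook inequalities, we use four published results.

**(F1)** (Pisier, 1986.) Let $X,X'$ be independent with law $\gamma$. If $f$ is $C^1$ with polynomially bounded gradient and $\mathbb Ef(X)=0$, then $\|f(X)\|_q\le2\|\nabla f(X)^\top X'\|_q$ for $q\ge1$.

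**(F2)** (Latała, 2006.) For a tensor $B$ of order $d$, independent $X'_1,\dots,X'_d\sim\gamma$ and $q\ge2$,
$$
\|\langle B,X'_1\otimes\cdots\otimes X'_d\rangle\|_q\le C_d\sum_{\mathcal P}q^{|\mathcal P|/2}\sup_{|S_J|\le1}\Big\langle B,\bigotimes_{J\in\mathcal P}S_J\Big\rangle .
$$
Here $\mathcal P$ ranges over partitions of $\{1,\dots,d\}$, and $S_J$ is a tensor in the slots $J$.

**(F3)** (Talagrand, 1996.) Every probability measure $\nu$ has a coupling $X\sim\nu$, $X^\circ\sim\gamma$ with $\mathbb E|X-X^\circ|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

**(F4)** (Stein and Weiss, 1971, Chapter IV.) For $0\le\rho<1$, the Poisson kernel $\Pi_\rho(R)=(1-\rho^2)(1+\rho^2-2\rho R)^{-p/2}$, acting on $L^2(\sigma)$, multiplies spherical harmonics of degree $j$ by $\rho^j$.

Under $\sigma\otimes\sigma$, the density of $R$ is at most $C\sqrt p\,(1-R^2)^{(p-3)/2}$. Also, $1-R^2=(1+\rho^2-2\rho R)-(R-\rho)^2$. Hence for $p\ge6$ and $\rho\le1/2$, the density of $R$ under $\Pi_\rho\cdot(\sigma\otimes\sigma)$ is at most
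$$
C\sqrt p\,\exp\{-p(R-\rho)^2/16\}. \tag{A.1}
$$

For a measure $\mu=w\sigma$ with bounded $w\ge0$, define
$$
\Psi(R)=(1+pR^2)^{4k^2}+\Pi_{r/2}(R),\qquad \Lambda(\mu)^2=\iint\Psi(R)\,d\mu\,d\mu .
$$
This is the posterior norm mentioned after Theorem 1. Lemmas A.1 and A.2 bound the effect of a design in terms of $\Lambda$. Lemma A.3 replaces subsets of a pool by bounded densities. Proposition A.1 combines them in a truncated second-moment bound, from which both lower bounds follow.

**Lemma A.1.** *Let $\mathcal A$ consist of the nonnegative functions on the sphere of either form*
$$
(pL)^{1/2}(e^\top\theta)^2\quad(|e|\le1),\qquad p^{l/2}\langle S,\theta^{\otimes2l}\rangle\quad(|S|\le1,\ 0\le l\le2k).
$$
*Any product of at most $2k$ members of $\mathcal A$ has $\mu$-integral at most $C\Lambda(\mu)$.*

*Proof.* Since $1\in\mathcal A$, the inequality of arithmetic and geometric means reduces the claim to bounding $\int f^{2k}d\mu$ for $f\in\mathcal A$. For the second form,
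$$
\int f^{2k}d\mu\le p^{kl}\Big|\int\theta^{\otimes4kl}d\mu\Big|=\Big\{\iint(pR^2)^{2kl}d\mu\,d\mu\Big\}^{1/2}\le\Lambda(\mu).
$$
For the first form, $f^{2k}$ is a polynomial of degree $4k$ with $L^2(\sigma)$ norm at most $C(pL)^kp^{-2k}=Cr^{2k}$. By (F4), the projection of $w$ onto harmonics of degree at most $4k$ has norm at most $(r/2)^{-2k}\Lambda(\mu)$. Apply the Cauchy–Schwarz inequality. □

**Lemma A.2.** *Suppose Assumptions 1 and 2 hold, and let $\nu\le N^3\gamma$ be a probability measure. There is a function $b\ge0$ with $\int b\,d\mu\le C\Lambda(\mu)$ such that, $\mu\otimes\mu$-almost everywhere,*
$$
K_\nu(\theta,\vartheta)\le A^2|R|^k+\{b(\theta)+b(\vartheta)\}\sum_{d=1}^{2k}|R|^{k-d/2}r^{d/2}.
$$

*Proof.* Let $\mathrm{He}_d(x)$ denote the Hermite tensor of order $d$. Gaussian integration by parts gives the Hermite expansion in $x$,
$$
K_x=\sum_{i+j<2k}\xi_{ij}(R)F^{ij}_x+F^*_x, \tag{A.2}
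$$
where
$$
F^{ij}_x=\frac{\langle\mathrm{He}_{i+j}(x),\theta^{\otimes i}\otimes\vartheta^{\otimes j}\rangle}{i!\,j!},\qquad
\xi_{ij}(R)=\mathbb E_\gamma\{g^{(i)}(\theta^\top X)g^{(j)}(\vartheta^\top X)\},
$$
and $F^*_x$ is orthogonal to polynomials of degree below $2k$. The Hermite coefficients of $g^{(i)}$ vanish below degree $k-i$. Mehler's formula therefore gives
$$
|\xi_{ij}(R)|\le A^2|R|^{k-\min(i,j)}\le A^2|R|^{k-(i+j)/2}. \tag{A.3}
$$

Let $F$ be either $F^{ij}$, with $d=i+j\ge1$, or $F^*$, with $d=2k$. Its $x$-derivatives of order below $d$ have Gaussian mean zero. Its $d$th derivative has the form
$$
\nabla^dF_x=\sum_{I\subset\{1,\dots,d\}}\phi_I(\theta,x)\psi_I(\vartheta,x)\ \theta^{\otimes I}\otimes\vartheta^{\otimes I^c},\qquad|\phi_I|,|\psi_I|\le A. \tag{A.4}
$$
For $F^{ij}$ the coefficients are zero or one. For $F^*$ we have $\nabla^{2k}F^*_x=\nabla^{2k}K_x$.

We claim that the operator on $L^2(\mu)$ with kernel $F_\nu=\int F_x\,d\nu$ has trace norm
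$$
\|F_\nu\|_{\rm tr}\le Cr^{d/2}\Lambda(\mu). \tag{A.5}
$$
By duality, it suffices to bound $\int P\,d\nu$, where $P(x)=\iint O\,F_x\,d\mu\,d\mu$ and $O(\theta,\vartheta)$ is a finite-rank kernel of operator norm at most one. We combine (F1) with (F2) as in Adamczak and Wolff (2015). Since $N^{3/L}=e^3$, applying (F1) $d$ times gives
$$
\int P\,d\nu\le e^3\|P(X)\|_L\le C\|\langle\nabla^dP(X),X'_1\otimes\cdots\otimes X'_d\rangle\|_L .
$$
Apply (F2) conditionally on $X$. It remains to show, for each $x$, each $\mathcal P$ and all $|S_J|\le1$, that
$$
L^{|\mathcal P|/2}\Big\langle\nabla^dP(x),\bigotimes_JS_J\Big\rangle\le Cr^{d/2}\Lambda(\mu). \tag{A.6}
$$

Fix $I$ in (A.4). Each block $J$ admits a factorization
$$
\sqrt L\,\langle S_J,\theta^{\otimes(J\cap I)}\otimes\vartheta^{\otimes(J\setminus I)}\rangle=r^{|J|/2}\langle u_J(\theta),v_J(\vartheta)\rangle,\qquad|u_J|^2,|v_J|^2\in\mathcal A .
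$$
For $|J|=1$, this follows from $\sqrt L=r^{1/2}(pL)^{1/4}$. For $|J|\ge2$, take a singular value decomposition $S_J=\sum_hs_hU_h\otimes V_h$ across the two groups of slots, and let $l=|J\cap I|$. The vector with coordinates $p^{l/4}\sqrt{s_h}\langle U_h,\theta^{\otimes l}\rangle$ has squared norm
$$
p^{l/2}\Big\langle\sum_hs_hU_h\otimes U_h,\ \theta^{\otimes2l}\Big\rangle .
$$
This function belongs to $\mathcal A$ because $\sum_h s_h^2\le1$. Treat $\vartheta$ in the same way, and use $\sqrt L\le L^{|J|/4}=r^{|J|/2}p^{|J|/4}$.

The contribution of $I$ to the left side of (A.6) is thus
$$
r^{d/2}\iint O\,\langle u(\theta),v(\vartheta)\rangle\,d\mu\,d\mu,\qquad u=\phi_I\bigotimes_Ju_J,\quad v=\psi_I\bigotimes_Jv_J .
$$
The double integral is at most $(\int|u|^2d\mu\int|v|^2d\mu)^{1/2}$, which is at most $C\Lambda(\mu)$ by Lemma A.1. This proves (A.6), and hence (A.5).

Finally, take a singular value decomposition $F_\nu=\sum_hs_hf_h(\theta)\tilde f_h(\vartheta)$, and put $b_F=r^{-d/2}\sum_hs_h(f_h^2+\tilde f_h^2)$. Then $\int b_F\,d\mu\le C\Lambda(\mu)$ and $|F_\nu|\le r^{d/2}\{b_F(\theta)+b_F(\vartheta)\}$ almost everywhere. By (A.2) and (A.3), the function $b=A^2\sum_Fb_F$ has the required properties. □

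The next proof uses the minimax argument behind dense model theorems (Reingold et al., 2008).

**Lemma A.3.** *Under Assumptions 1 and 2, the following holds with probability at least $1-2e^{-p}$. For every subset $\mathcal S$ of the pool there is a probability measure $\nu\le N^3\gamma$ such that, for all $\theta,\vartheta$,*
$$
\sum_{x\in\mathcal S}K_x\le|\mathcal S|\,(K_\nu+Cp^{-3/2})+Cp^4\log p .
$$

*Proof.* Put $\zeta=p^{-3/2}$. With probability at least $1-e^{-p}$, all pool points have norm at most $4\sqrt p$. Every admissible $\nu$ satisfies $\int|x|\,d\nu\le e^3\|\,|X|\,\|_L\le C\sqrt p$. It therefore suffices to consider pairs $(\theta,\vartheta)$ in a $p^{-2}$-net $\mathcal E$, with $\log|\mathcal E|\le Cp\log p$.

Let $h=\lceil C'L/\zeta^2\rceil$, with $C'$ large. There are at most $|\mathcal E|^h$ functions $\hat P(x)$ obtained by averaging $K_x$ over $h$ pairs in $\mathcal E$, with repetition allowed. For each of them, the set
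$$
\{x:\ \gamma(\hat P\ge\hat P(x))\le2N^{-3}\}
$$
has Gaussian measure at most $2N^{-3}$. The probability that any of these sets contains $j$ or more pool points is at most $|\mathcal E|^h(2N^{-2})^j$. This is at most $e^{-p}$ for some $j\le Cp^4\log p$. We exclude that event.

Now let $P(x)$ be the average of $K_x$ under any probability distribution on $\mathcal E$. Sample $h$ pairs from this distribution to form $\hat P$. Hoeffding's inequality gives $\Pr\{|\hat P(x)-P(x)|>\zeta\}\le N^{-4}$ for each $x$. Hence some realization satisfies $|\hat P-P|\le\zeta$ at all pool points, and also outside a set of Gaussian measure at most $N^{-3}$.

Choose $t$ with $\gamma(P>t)\le N^{-3}\le\gamma(P\ge t)$. Every pool point with $P(x)>t+2\zeta$ lies in the displayed set for this $\hat P$. Taking $\nu=\gamma(\,\cdot\mid P\ge t)$, we obtain
$$
\sum_{x\in\mathcal S}P(x)\le|\mathcal S|\Big(\int P\,d\nu+2\zeta\Big)+2A^2j .
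$$
The vectors $(K_\nu(\theta,\vartheta))_{(\theta,\vartheta)\in\mathcal E}$, over admissible $\nu$, form a compact convex set. The minimax theorem therefore gives one $\nu$ that works for all pairs in $\mathcal E$. □

These choices can be made measurably. The function $b$ is obtained from the kernels by functional calculus. After enlarging $C$, the measure in Lemma A.3 can be taken from a fixed countable family.

**The truncated likelihood.** Truncation of a second moment is classical (Ingster and Suslina, 2003), and Simchowitz et al. (2018) used it for adaptive queries. Here the truncation is built recursively from the posterior itself.

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the data under the null and under direction $\theta$. Let $\mathbb P$ be the joint law of $\theta\sim\sigma$ and data from $\mathbb P_\theta$. The selection probabilities cancel in the likelihood ratio $\ell_i(\theta)$ after $i$ labels. Its $i$th factor is $1+\delta Y_ig(\theta^\top X_i)$ in the binary experiment, and $\exp\{\delta Y_ig(\theta^\top X_i)-\delta^2g(\theta^\top X_i)^2/2\}$ in the normal experiment. Given $X_i$ and the past, the product of the factors for $\theta$ and $\vartheta$ has null expectation $1+\delta^2K_{X_i}$ or $\exp(\delta^2K_{X_i})$, respectively.

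Assume $T\le C_1p$. Divide the labels into consecutive blocks ending at $0=n_{(0)}<n_{(1)}<\dots<n_{(M)}=n$, and put $\tau_t=\delta^2(n_{(t)}-n_{(t-1)})$.

- For a streaming rule, each label is a block, and $\nu_t$ is the law of $X_t$ given the earlier labelled pairs.
- For a pool rule, take $M=\lceil T\rceil$ blocks whose sizes differ by at most one. Let $\nu_t$ be given by Lemma A.3 for the points labelled in block $t$.

In both cases $\tau_t\le2$ and $\sum_t\tau_t=T$.

Let $\Theta_0$ be the whole sphere. For a pool rule, on the exceptional event of Lemma A.3, set instead $\Theta_0=\varnothing$ and $\nu_t=\gamma$. Fix $\kappa\ge1$. Recursively, put $\mu_t=\ell_{n_{(t)}}\mathbf 1_{\Theta_{t-1}}\sigma$, and let $b_t$ be given by Lemma A.2 for $(\nu_t,\mu_t)$. Form $\Theta_t$ by removing from $\Theta_{t-1}$ every $\theta$ with
$$
\sum_{s\le t}\tau_sb_s(\theta)>\kappa T. \tag{A.7}
$$
We allow further removals based on the data up to the end of block $t$. Put $w_t=\ell_{n_{(t)}}\mathbf 1_{\Theta_t}$ and $\Phi_t(\theta,\vartheta)=\mathbb E_0\{w_t(\theta)w_t(\vartheta)\}$.

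**Proposition A.1.** *Suppose Assumptions 1, 2 and 4 hold and $T\le C_1p$. There are $C_0=C_0(k,A)$ and $\Delta\le C(k,A,C_1)p^{-1/2}$ such that:*

*(i) $\Phi_t\le\exp\{C_0T(|R|^k+\kappa^{2k}r^k)+\Delta\}$ almost everywhere.*

*(ii) $\mathbb E_0\Lambda(\mu_t)^2\le e^{2A^2}\iint\Psi\,\Phi_{t-1}\,d\sigma\,d\sigma$.*

*(iii) The $\mathbb P$-probability that $\theta$ is removed by (A.7) is at most $C\kappa^{-1}\max_t\mathbb E_0\Lambda(\mu_t)$.*

*(iv) Every test has risk at least $1-u-(v+2u)^{1/2}$, where $u=\mathbb P(\theta\notin\Theta_M)$ and $v=(\iint\Phi_M\,d\sigma\,d\sigma-1)_+$.*

*Proof.* We first show that
$$
\mathbb E_0\Big[\mathbf 1_{\{\Theta_0\ne\varnothing\}}\,\ell_{n_{(t)}}(\theta)\ell_{n_{(t)}}(\vartheta)\exp\Big(-\sum_{s\le t}\tau_sK_{\nu_s}\Big)\Big]\le e^\Delta . \tag{A.8}
$$
For a streaming rule, condition successively on the past. In the binary experiment, use $1+\delta^2K_\nu\le e^{\delta^2K_\nu}$. In the normal experiment, use Hoeffding's bound $\int e^{\delta^2K_x}d\nu\le e^{\delta^2K_\nu+A^4\delta^4/2}$ and $n\delta^4\le C_1p^{-5}$.

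For a pool rule, condition on the pool. Then $\ell_i(\theta)\ell_i(\vartheta)\exp(-\delta^2\sum_{j\le i}K_{X_j})$ is a supermartingale under $\mathbb P_0$. By Lemma A.3, the sum $\delta^2\sum_{j\le n_{(t)}}K_{X_j}$ exceeds $\sum_{s\le t}\tau_sK_{\nu_s}$ by at most $CTp^{-3/2}+CM\delta^2p^4\log p=O(p^{-1/2})$. This proves (A.8).

For almost all $\theta,\vartheta\in\Theta_t$, Lemma A.2 and the removal rule give
$$
\sum_{s\le t}\tau_sK_{\nu_s}\le A^2T|R|^k+2\kappa T\sum_{d=1}^{2k}|R|^{k-d/2}r^{d/2}\le C_0T\max(|R|,\kappa^2r)^k .
$$
Together with (A.8), this gives (i). Part (ii) holds because the likelihood factors of block $t$ for $\theta$ and $\vartheta$ have a product with conditional null expectation at most $e^{A^2\tau_t}$. Part (iii) follows from Markov's inequality and the identity $\mathbb E\{b_t(\theta)\mathbf 1_{\Theta_{t-1}}(\theta)\}=\mathbb E_0\int b_t\,d\mu_t$.

For (iv), let $\bar\ell=\int\ell_n\,d\sigma$ and $\bar w=\int w_M\,d\sigma\le\bar\ell$. Then $\mathbb E_0(\bar\ell-\bar w)=u$ and $\mathbb E_0(\bar w-1)^2\le v+2u$. The risk is at least $1-\mathbb E_0|\bar\ell-1|$. □

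**Proof of Theorem 1.** Suppose $T\le c\min(p,r^{-k})$ with $c\le1$, and make only the removals (A.7). For $\rho\in\{0,r/2\}$,
$$
T|R|^k\le2^kT(r^k+|R-\rho|^k)\le Cc\{1+p(R-\rho)^2\}.
$$
For $k\ge2$ this uses $T\le cp$. For $k=1$ it uses $T\le c/r\le c\sqrt p$.

Take $p$ large and $c$ small, with $c\kappa^{2k}\le1$. By (A.1) and Proposition A.1(i)–(ii), $\mathbb E_0\Lambda(\mu_t)^2\le C$ for all $t$, with $C$ independent of $\kappa$. Part (iii) then gives $u\le C/\kappa$. Also,
$$
1+v\le e^{C_0c\kappa^{2k}+\Delta}\iint e^{Cc(1+pR^2)}d\sigma\,d\sigma .
$$
By (A.1), the integral tends to one as $c\to0$, uniformly in $p\ge6$. Choose $\kappa$ large, and then $p_0$ large and $c$ small. Part (iv) gives risk at least $1-\alpha$ for all $p\ge p_0$.

For $p<p_0$, use $\mathbb E_0\bar\ell^{\,2}\le e^{A^2T}\le e^{A^2cp_0}$ and decrease $c$. □

**Proof of Theorem 2.** Put $n'=\lceil(1+\eta)n\rceil$. Suppose the conclusion fails, and pass to a subsequence on which the optimal risk with $n'$ uniform labels is bounded away from zero. Theorem 1 and Theorem 3(i), which is proved independently below, give constants $c,C_1>0$ such that
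$$
cp\le T\le C_1p .
$$
The assumption on $N$ now gives $Tr^k\to0$. We show that every admissible rule with $n$ labels has risk tending to one, which is a contradiction.

Since $k\ge3$, we can fix $q\in(0,1/2)$ so small that, for all large $p$,
$$
C_0T|R|^k\le CTr^k+p(R-\rho)^2/32\qquad\text{for }|R|<q,\ \rho\in\{0,r/2\}. \tag{A.9}
$$
Proposition A.1 will handle these pairs. For the other pairs, put $\Omega(\theta)=\{\vartheta:|R|\ge q\}$.

*Step 1: under uniform sampling, $\Omega(\theta)$ has exponentially small likelihood mass.* For uniform sampling, define
$$
D_i=\mathbb E_\theta\log\int\ell_i\,d\sigma,\qquad F_i=\mathbb E_\theta\log\int_{\Omega(\theta)}\ell_i\,d\sigma .
$$
The second quantity is a restricted free energy in the sense of Franz and Parisi (1995). By rotation invariance, neither depends on $\theta$. The first is the divergence of the mixture from the null, so $0\le D_i\le D_{n'}$ for $i\le n'$.

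Changing one observation changes either logarithm by at most $4A\delta$. Both therefore have variance $O(p)$, by the Efron–Stein inequality. It follows that $D_{n'}=o(p)$. Otherwise, rejecting when $\log\int\ell_{n'}d\sigma>D_{n'}/2$ would have vanishing risk along a further subsequence, by the inequalities of Markov and Chebyshev.

We claim that for some $c_1>0$ and all large $p$,
$$
\max_{0\le i\le n}F_i\le-c_1p. \tag{A.10}
$$
If not, then $F_i\ge-o(p)$ along a subsequence, for some $i=i_p\le n$. By the variance bounds, there is a deterministic $h=o(p)$ such that, with probability tending to one, the posterior after $i$ observations gives $\Omega(\theta)$ mass at least $e^{-h}$.

Draw $\lceil pe^h\rceil$ independent samples from that posterior. Among these samples and their negatives, let $\hat\theta$ be the closest to $\theta$, and let $J$ record its index and sign. Then $J$ has entropy $o(p)$, and $\mathbb E(\theta^\top\hat\theta)^k\ge q^k-o(1)$.

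Let $\mathcal H$ consist of the first $i$ observations and the posterior samples. Let $W$ consist of observations $i+1,\dots,n'$. The expected divergence of the law of $W$ given $\mathcal H$ from its null law is $D_{n'}-D_i=o(p)$. Conditioning also on $J$ adds the mutual information $I(W;J\mid\mathcal H)=o(p)$.

On the other hand, let $m_j$ be the conditional mean of $Y_j$ given $X_j$, all earlier observations, $\mathcal H$ and $J$. By the chain rule and Pinsker's inequality, the expected divergence given $(\mathcal H,J)$ is at least $\frac12\sum_{j=i+1}^{n'}\mathbb Em_j^2$. As $X_j$ is independent of $(\theta,\hat\theta)$, the Cauchy–Schwarz inequality gives
$$
k!\,\mathbb Em_j^2\ge\big[\mathbb E\{Y_j\mathrm{He}_k(\hat\theta^\top X_j)\}\big]^2=\delta^2\{\mathbb Eg^{(k)}(Z)\}^2\{\mathbb E(\theta^\top\hat\theta)^k\}^2 .
$$
The divergence is therefore at least a positive constant times $\eta T\ge\eta cp$. This contradiction proves (A.10).

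*Step 2: transfer to adaptive sampling.* Consider any admissible rule. Let $\mathcal G_i$ be generated by the first $i$ labelled pairs. The law of $X_i$ given $\mathcal G_{i-1}$ is the same under $\mathbb P_0$ and $\mathbb P_\theta$, because $\mathbb E_0\{\ell_i(\theta)\mid\mathcal G_{i-1},X_i\}=\ell_{i-1}(\theta)$. Let $L_i$ be its divergence from $\gamma$. Then
$$
\sum_{i\le n}\mathbb E_0L_i\le nL. \tag{A.11}
$$
For streaming rules this is immediate. For pool rules, a union bound over sequences of distinct indices shows that the null law of the labelled sample has density at most $N^n$ relative to its law under uniform sampling. The chain rule then gives (A.11).

Given $\mathcal G_{i-1}$, couple $X_i$ with $X^\circ\sim\gamma$ as in (F3). Let $\Sigma_i$ be the conditional second-moment matrix of $X_i-X^\circ$, so that $\operatorname{tr}\Sigma_i\le2L_i$. Put
$$
e_i(\theta)=(\theta^\top\Sigma_i\theta)^{1/2},\qquad V_i(\theta)=9A^2\delta^2\sum_{j\le i}e_j(\theta).
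$$

We replace uniform observations by adaptive ones one at a time, in Lindeberg's manner, with $V_i$ paying for the errors. Fix $\theta$ and a horizon $j\le n$. Let $\ell^\circ_{j-i}$ be the likelihood ratio of $j-i$ auxiliary uniform observations drawn under direction $\theta$, and let $\mathbb E^\circ$ average over them. Define
$$
\Gamma_i=\mathbb E^\circ\log\int_{\Omega(\theta)}\ell_i\,e^{-V_i}\,\ell^\circ_{j-i}\,d\sigma-V_i(\theta),\qquad0\le i\le j .
$$
Then $\Gamma_0=F_j$. We show that the conditional mean of $\Gamma_i-\Gamma_{i-1}$ under $\mathbb P_\theta$ is nonpositive.

Condition on $\mathcal G_{i-1}$ and on $j-i$ auxiliary observations. Let $\lambda$ be the probability measure on $\Omega(\theta)$ proportional to $\ell_{i-1}e^{-V_i}\ell^\circ_{j-i}\sigma$, and put $f=9A^2\delta^2e_i$. The quantity to be bounded is
$$
\mathbb E\log\int\{1+\delta Y_ig(\vartheta^\top X_i)\}\,d\lambda-\mathbb E\log\int\{1+\delta Y^\circ g(\vartheta^\top X^\circ)\}e^{f(\vartheta)}\,d\lambda-f(\theta),
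$$
where $(X^\circ,Y^\circ)$ is one more auxiliary observation. The factors in braces lie in $[1/2,3/2]$. By Jensen's inequality, the factor $e^f$ increases the second logarithm by at least $\frac13\int f\,d\lambda$.

Without that factor, each of the two expectations has the form $\mathbb E\chi(y_1,y_2)$, with $X=X_i$ or $X=X^\circ$ in
$$
y_1=\delta g(\theta^\top X),\qquad y_2=\delta\int g(\vartheta^\top X)\,d\lambda,\qquad
\chi=\tfrac{1+y_1}2\log(1+y_2)+\tfrac{1-y_1}2\log(1-y_2).
$$
Both partial derivatives of $\chi$ are bounded by $3A\delta$ on $[-A\delta,A\delta]^2$. By the coupling, the two expectations differ by at most
$$
3A^2\delta^2\Big\{e_i(\theta)+\int e_i\,d\lambda\Big\}=\tfrac13f(\theta)+\tfrac13\int f\,d\lambda .
$$
The conditional mean of the increment is therefore nonpositive.

Given $\mathcal G_{i-1}$, the variable $\Gamma_i$ ranges over an interval of length at most $4A\delta$. Azuma's inequality and (A.10) give $\mathbb P_\theta(\Gamma_j>-c_1p/2)\le e^{-c_2p}$ for some $c_2>0$. Since $n\le N=e^{o(p)}$, with $\mathbb P$-probability tending to one we have, for all $j\le n$,
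$$
\int_{\Omega(\theta)}\ell_j(\vartheta)\,e^{-V_j(\vartheta)-V_j(\theta)}\,d\sigma(\vartheta)\le e^{-c_1p/2}. \tag{A.12}
$$

*Step 3: the second moment.* At the end of block $t$, with $j=n_{(t)}$, remove also every $\theta$ for which (A.12) fails or $V_j(\theta)>c_1p/8$. For each retained $\theta$ we then have $\int_{\Omega(\theta)}w_t\,d\sigma\le e^{-c_1p/4}$. This also holds for $t=0$, by (A.10). Consequently,
$$
\iint_{|R|\ge q}\Phi_t\,d\sigma\,d\sigma\le e^{-c_1p/4}.
$$
Since $r\to0$, we have $\max\Psi=e^{o(p)}$. These pairs therefore contribute $o(1)$ in parts (ii) and (iv) of Proposition A.1.

For $|R|<q$, use part (i), (A.9) and (A.1). For each fixed $\kappa$ and all large $p$, they give $\max_t\mathbb E_0\Lambda(\mu_t)^2\le C$, with $C$ independent of $\kappa$. They also give $v\to0$ by dominated convergence in the variable $\sqrt pR$, because $T|R|^k\le C_1p^{1-k/2}|\sqrt pR|^k$.

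It remains to bound the probability of removal. Rule (A.7) contributes at most $C/\kappa$, and failure of (A.12) contributes $o(1)$. For a label $i$ in block $t$, diagonalize $\Sigma_i$ and apply Lemma A.1 to obtain
$$
\int e_i\,d\mu_t\le\Big(\int d\mu_t\int e_i^2\,d\mu_t\Big)^{1/2}\le CL_i^{1/2}(pL)^{-1/4}\Lambda(\mu_t).
$$
By the Cauchy–Schwarz inequality and (A.11), the null expectations of these integrals sum to at most $Cn\sqrt r$. Markov's inequality shows that removal because of $V_j$ has probability at most $CT\sqrt r/(c_1p)\to0$.

Thus $\limsup u\le C/\kappa$. Since $\kappa$ is arbitrary, Proposition A.1(iv) shows that the risk tends to one. □

**Proof of Theorem 3.** (i) For $k=1$, let $\phi(y)=y$. For $k\ge2$, approximate $\mathrm{He}_k$ within $1/(2A^2)$ in Gaussian $L^2$ by a Lipschitz function, and subtract its projection onto affine functions to obtain $\phi$. Under $\mathbb H_0$, $\mathbb E\{Y\phi(\vartheta^\top X)\}=0$ for all $\vartheta$. Under $\mathbb H_1$, its absolute value at $\vartheta=\theta$ is at least $\delta/(2A)$. Symmetrization and the contraction inequality give
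$$
\mathbb E\sup_{|\vartheta|=1}\Big|\frac1n\sum_iY_i\phi(\vartheta^\top X_i)-\mathbb E\{Y\phi(\vartheta^\top X)\}\Big|\le C\Big[\frac{\mathbb E\{Y^2(1+|X|^2)\}}n\Big]^{1/2}\le C\sqrt{\frac pn}.
$$
Reject when $\sup_\vartheta|n^{-1}\sum_iY_i\phi(\vartheta^\top X_i)|>\delta/(4A)$, and apply Markov's inequality.

(ii) Let $f$ be the density of $\mathcal N(s,(1+h)I_p)$ relative to $\gamma$, where $0\le h\le mar$ and $|s|^2\le a^2L$. For small $a$,
$$
\int f^{13}d\gamma=(1+h)^{-6p}(1-12h)^{-p/2}\exp\Big(\frac{78|s|^2}{1-12h}\Big)\le e^{Ca^2L}\le N .
$$
The target law thus gives $\{f>N^{1/4}\}$ probability at most $N^{-2}$. Each draw in Step 2 is within $N^{-2}+e^{-cN^{1/4}}$ of its target in total variation. Since $C\le n\le\sqrt N$, the total error is below $\alpha/8$ for large $C$. We may therefore treat the draws as exact.

Define $Q(t)=\sum_j\omega_j\mathbb Eg^{(k-2m)}(t+\sqrt{v_j}Z)$. The heat equation and the mean value theorem for finite differences give
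$$
Q(t)=(ar/2)^m\,\mathbb Eg^{(k)}(t+\sqrt{v^*}Z)\quad\text{for some }v^*\in[1,v_m].
$$
Put $t_0=1/(4A^2)$, and fix $a$ so that also $ma\le t_0$. Since $g^{(k)}$ is $A$-Lipschitz, $Q$ has constant sign on $[-t_0,t_0]$, and $cr^m\le|Q|\le Cr^m$ there.

Conditionally on the pilot, the statistic in Step 4 has variance at most $C/n_0$, and $G$ contributes nothing to its mean. Indeed, $\sum_j\omega_j=0$ if $m\ge1$, while $G$ is constant if $m=0$. A large $z$ therefore controls the type I error. Put $B=n_0\delta^2r^k$, which is as large as we wish. For even $k$, the alternative mean is $\delta Q(0)$, whose absolute value is at least $c\sqrt{B/n_0}$. Chebyshev's inequality completes this case.

For odd $k$, Gaussian integration by parts shows that $\sum_j\omega_jU_j$ has mean $\delta Q(0)\theta$ under $\mathbb H_1$. Its covariance matrix is at most $(C/n_0)I_p$. Before $\hat s$ is truncated, and for $B\ge1$, we have
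$$
\mathbb E\,\theta^\top\hat s=a'r^{1/2-m}Q(0),\qquad\operatorname{Var}(\theta^\top\hat s)\le\frac{Ca'^2r^2}B,\qquad\mathbb E|\hat s|^2\le Ca'^2\Big(r+\frac{pr^2}B\Big)\le Ca'^2L .
$$
Choose $a'$ small and then $B$ large. With probability at least $1-\alpha/8$, no truncation occurs and $ca'\sqrt r\le|\theta^\top\hat s|\le t_0$. On this event, the conditional mean of the statistic is $\delta\int_0^{\theta^\top\hat s}Q(t)\,dt$. Its absolute value is at least $ca'\delta r^{k/2}=ca'\sqrt{B/n_0}$. Chebyshev's inequality completes the proof. □

**Proof of Corollary 1.** Here $r^{-k}=o(p)$, and $p/\delta^2\le\sqrt N$ for large $p$. Apply Theorem 3(ii), letting $\alpha$ tend to zero slowly enough. For uniform sampling with $T=o(p)$, (A.3) and (A.1) give
$$
\mathbb E_0\bar\ell^{\,2}\le\iint e^{A^2T|R|^k}d\sigma\,d\sigma\to1 ,
$$
so the risk tends to one. □
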